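# Recovering a hidden delay network from one slowly sampled node: generic linear systems with feedback and correlated noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary linear stochastic networks in continuous time in which every coupling has its own delay. One node is recorded at a fixed interval $\Delta$, with unknown ARMA measurement noise. The network is assumed generic: its delays are rationally independent, its relaxation rates are distinct, and its noises are generically correlated. We prove that one feedback loop, anywhere upstream of the recorded node, makes the whole upstream network identifiable. For every $\Delta$ outside a countable set, however large, the exact autocovariance of the record determines the number of nodes, the wiring diagram, and all delays, rates and couplings, up to the labels and units of the hidden variables. Uniqueness holds among generic networks of any size whose characteristic roots are not aliased onto one another. If the recorded node itself lies on a loop, the noise covariances are determined too, and hence so are the transfer entropies between the hidden nodes. Neither condition on loops can be dropped.

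## I. Introduction

Signals in neural, biochemical and climate networks take time to travel, and the travel times are seldom known. One would like to read them, together with the direction of the interactions, from recorded fluctuations. A popular method scans the transfer entropy (TE) [1] over a time lag and looks for a maximum [2], but its reliability is disputed [3]. Real records add further difficulties: most nodes are hidden, the sensor is noisy, and the sampling is often slower than the delays.

The present work starts from the study of Rosinberg, Tarjus and Munakata [4], who computed the continuous-time TE for two linear units with one delayed coupling and correlated noises. They found that the maximum locates the delay only under certain conditions, and they left open the cases of several delays, of many units, and of subsampled data. For the same minimal model, Barnett and Seth [5] had shown that detectability decays exponentially once the sampling interval exceeds the delay. This raises a question that precedes any choice of statistic: does a slow record of part of a network contain the delays at all?

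Two details of Ref. [4] suggest that it may. The delay enters the spectrum of the target alone when the noises are correlated. When the coupling is bidirectional, it also enters the denominator of the spectrum, which then has infinitely many poles. We show that these two effects together allow a complete reconstruction. The poles created by any one loop survive sampling, and the noise correlations imprint the rest of the network on their residues.

Earlier identification results use much more data. Without delays, sampled continuous-time models are subject to aliasing even when fully observed [6,7], and reconstruction from intrinsic noise starts from the spectral matrix of the nodes whose links are sought [8]. For sampled scalar delay equations, Küchler and Sørensen [9] developed an estimation theory in which identifiability is a hypothesis. Zhang *et al.* [10] infer a delayed link in the presence of hidden nodes from finely resolved records of both of its ends. Boussard *et al.* [11] identify nonlinear drifts when all nodes are observed and the lags are known. The idea of decoding a graph through rationally independent edge lengths is due to Gutkin and Smilansky [12], who used it for quantum graphs.

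Section II defines the models and states the theorem. Section III removes the aliasing, and Sec. IV reconstructs the network. Section V shows that the conditions on loops and some correlation of the noises are needed, and Sec. VI gives a summary. Three lemmas are proved in the Appendices.

## II. Setup

### A. Class of models

A *network* $\mathcal N$ is a system

$$\dot X_v(t)=-a_vX_v(t)+\sum_{e:\,u\to v}c_eX_u(t-\tau_e)+\xi_v(t)\tag{1}$$

on a finite directed graph, with $a_v>0$, $c_e\ne0$ and $\tau_e>0$. Each edge joins two different nodes, and parallel edges are allowed. The Gaussian white noises satisfy $\langle\xi_u(t)\xi_v(t')\rangle=D_{uv}\delta(t-t')$, with $D$ positive definite. One node $o$ is recorded. Every node has a directed path to $o$, since any other node leaves no trace in $X_o$.

Put $z_e=e^{-s\tau_e}$, and let $A(s)$ be the drift matrix of Eq. (1) in the Laplace domain. We assume that $\chi(s)=\det[sI-A(s)]$ has no zero with $\operatorname{Re}s\ge0$, and we consider the stationary solution. The network is *generic* if:

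- **(G1)** the delays are linearly independent over $\mathbb Q$;
- **(G2)** the rates $a_v$ are distinct;
- **(G3)** no entry and no $2\times2$ minor of $D$ vanishes.

For each graph, these conditions exclude a set of parameters of measure zero. Relabeling or rescaling the hidden variables preserves them and does not change $X_o$.

By a *walk* we mean a directed walk that ends at $o$, possibly with no edges. A walk $p$ has $|p|$ edges, total delay $\tau_p$ and initial node $\iota(p)$. A shortest walk from a given node is a *geodesic*. The response of $X_o$ to $\xi_j$ is

$$g_j=[(sI-A)^{-1}]_{oj}=\sum_{\iota(p)=j}w_p,\qquad w_p=\frac{\prod_{e\in p}c_ez_e}{\prod_{v\in p}(s+a_v)},\tag{2}$$

where edges and nodes are counted with multiplicity. With the notation $M^*(s)=M(-s)$, the power spectrum of $X_o$ is the value at $s=-i\omega$ of

$$S=\sum_{j,k}D_{jk}\,g_jg_k^*.\tag{3}$$

### B. The record

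The data are

$$Y_k=(F*X_o)(k\Delta)+\eta_k,\qquad k\in\mathbb Z.\tag{4}$$

Here $\eta$ is an unknown stationary Gaussian ARMA sequence, independent of the network. At large lags its autocovariance is a finite sum of terms $q(k)\zeta^k$ with polynomial $q$. The sensor has a real, nonzero, proper and stable rational transfer function $F(s)$, with no zero or pole at the points $\pm a_v$. An unfiltered record has $F=1$.

The interval $\Delta$ is *resonant* for $\mathcal N$ if two distinct zeros of $\chi$ differ by a multiple of $2\pi i/\Delta$. This is the pathological sampling of control theory. Each network has at most countably many resonant intervals.

### C. Main result

**Theorem.** *Let $\mathcal N$ be a generic network whose graph contains a directed cycle. There is a countable set $\mathcal X(\mathcal N)$, containing the resonant intervals, with the following property. Let $\Delta\notin\mathcal X(\mathcal N)$, and let $\mathcal N'$ be any generic network for which $\Delta$ is not resonant. Suppose that records (4) of the two networks have the same autocovariance.*

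*(a) If $F=F'=1$, then after relabeling and rescaling the hidden variables the two networks have the same graph, rates, delays and couplings.*

*(b) If moreover $o$ lies on a cycle of $\mathcal N$, then also $D=D'$.*

*(c) If the recorded nodes of both networks lie on cycles, the conclusions of (a) and (b) hold for unknown filters $F$ and $F'$, with $X_o$ also determined only up to scale.*

In cases (b) and (c) the record determines the joint law of all the variables up to their units. It therefore determines every TE rate and every finite-horizon TE $T_{i\to j}(h)$ of Ref. [4], for recorded and hidden nodes alike.

One may also fix $\Delta$ first. Among generic networks with a cycle, those for which $\Delta$ is resonant or the conclusion fails form a projection of a Borel set, which is Lebesgue measurable. By the theorem, this set meets each orbit of time rescaling in at most countably many points. By Fubini's theorem it has measure zero. The conclusion thus holds for almost every network with a cycle at *every* given sampling interval.

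## III. Removal of aliasing

### A. Blocks and routes

Let $\mathcal E$ be the ring of finite sums $\sum_\gamma p_\gamma(s)e^{-\gamma s}$, with complex polynomials $p_\gamma$ and real *lags* $\gamma$. By (G1), $s$ and the $z_e$ are algebraically independent. A function is *elementary* if it is an element of $\mathcal E$ divided by a polynomial in $s$.

All our denominators have constant leading coefficient in $s$. Each function $M$ below therefore has a unique formal expansion in powers of $1/s$ whose coefficients are finite sums of exponentials. We write $M[\gamma]$ for the series multiplying $e^{-\gamma s}$. The *order* of a series is its lowest power of $1/s$. An elementary function has only finitely many lags.

We will often use the following fact.

**(NC)** *A nonempty sum of terms $w_pw_q^*$ with a fixed value of $\tau_p-\tau_q$ has order $2+\min(|p|+|q|)$.*

Indeed, (G1) fixes the difference between the numbers of times that $p$ and $q$ use each edge. The terms of lowest order thus have the same $|q|$. Their leading coefficients $(-1)^{|q|+1}\prod_{e\in p}c_e\prod_{e\in q}c_e$ then have the same sign, and cannot cancel.

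A *block* is a strongly connected component of the graph, and $K_o$ is the block of $o$. No edge leaves $K_o$. A block with at least two nodes is called *cyclic*, as are its nodes. We have $\chi=\prod_K\chi_K$, with

$$\chi_K=\sum_U\pm\prod_{e\in U}c_ez_e\prod_{v\in K\setminus U}(s+a_v),\tag{5}$$

where $U$ runs over the unions of node-disjoint simple cycles in $K$, including the empty one. For a single node, $\chi_K=s+a_v$.

The response from $u$ to $v$ inside $K$ is $n_{vu}/\chi_K$. The *cofactor* $n_{vu}$ is given by Eq. (5) with $U$ consisting of a simple path from $u$ to $v$ and cycles, all node-disjoint. It is nonzero, it has degree less than $|K|$ in $s$, and it does not involve the edges leaving $v$. Its coefficient at each lag is a constant times a product of factors $s+a_w$ with $w\in K$.

**Lemma 1.** *Let $K$ be a cyclic block.*

*(a) $\chi_K$ is prime in $\mathcal E$.*

*(b) If $s_0\ne-a_v$ for all $v\in K$, setting $s=s_0$ in the coefficients of Eq. (5) gives an irreducible polynomial in the $z_e$ that involves every edge of $K$.*

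The proof is in Appendix A. A nonzero multiple of $\chi_K$ or $\chi_K^*$ contains at least two different powers of $z_e$ for every edge $e$ of $K$. Hence neither prime divides a cofactor or a starred cofactor of the network.

Let $L$ be the rational span of the delays of the directed cycles. Two walks have the same delay modulo $L$ exactly when they have the same initial node and use the same edges between blocks. In one direction, both data are read from edge counts in a way that is unaffected by adding cycles. In the other, two paths with the same ends in a block can be closed by a common return path.

We call such a class a *route* and regard it as a point of the rational vector space $\mathbb R/L$. Let $\mathcal R$ be the finite set of routes, $\mathcal R_c$ the set of routes that visit a cyclic block, and $\mathcal R_o$ the set of routes that start in $K_o$. There is exactly one route $\theta_j$ from each $j\in K_o$, and $\theta_o=0$.

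Let $G_\kappa$ be the sum of $w_p$ over the walks of a route $\kappa$. It is a product of one factor $n_{vu}/\chi_K$ for each block visited and one factor $c_ez_e$ for each edge between blocks. Equation (3) becomes

$$S=\sum_{\kappa,\nu\in\mathcal R}T_{\kappa\nu},\qquad T_{\kappa\nu}=D_{\iota(\kappa)\iota(\nu)}G_\kappa G_\nu^*.\tag{6}$$

By Lemma 1 and (G2), no factor cancels in $T_{\kappa\nu}$. Its reduced denominator consists of the $\chi_K$ for the blocks visited by $\kappa$ and the $\chi_K^*$ for the blocks visited by $\nu$. These primes are all distinct.

Since the denominators have their lags in $L$, the function $S$ splits uniquely into *components* indexed by $\mathbb R/L$. The term $T_{\kappa\nu}$ belongs to the component $\kappa-\nu$. A prime that occurs in the reduced denominator of a component also occurs in that of $S$.

**Lemma 2.** *For each cyclic block $K$, the prime $\chi_K$ occurs in the reduced denominator of $S$.*

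*Proof.* Take a route $\kappa$ starting at a node of $K$ other than $o$. Counting incoming and outgoing edges shows that any pair of routes with difference $\kappa$ starts at $\iota(\kappa)$ and $o$. The component $\kappa$ is therefore the single term $T_{\kappa0}$. ∎

### B. Two properties of the characteristic roots

Sampling preserves the real part of a root but gives its imaginary part only modulo $2\pi/\Delta$. The unknown multiple may differ from root to root, so at first sight there are uncountably many possibilities. The next two lemmas, proved in Appendix B, overcome this.

**Lemma 3.** *For a cyclic block $K$, the function $\chi_K$ has infinitely many zeros. Any $M\in\mathcal E$ that vanishes at infinitely many of them is divisible by $\chi_K$.*

**Lemma 4.** *Let $Z\subset\mathbb R$ have no finite accumulation point. Among the functions $\chi_K$ of all cyclic blocks of all generic networks, only countably many have all but finitely many of their zeros on the lines $\operatorname{Re}s\in Z$.*

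### C. From the record to the spectrum

We use the standard expansion for linear retarded equations [13,14]. Each right half-plane contains finitely many characteristic roots. If no root lies on $\operatorname{Re}s=-\beta$, a solution with Laplace transform $\tilde x(s)$ equals the sum of the residues of $e^{st}\tilde x(s)$ at the roots with $\operatorname{Re}s>-\beta$, plus $O(e^{-\beta t})$.

Let $Z$ be the set of real parts of the zeros of $\chi$, and let $\mathcal C$ be the countable family given by Lemma 4. Define $\mathcal X(\mathcal N)$ as the set of $\Delta$ such that

$$\lambda'-\lambda\in(2\pi i/\Delta)(\mathbb Z\setminus\{0\})$$

for some zero $\lambda$ of $\chi$ and some zero $\lambda'$ of $\chi$ or of a member of $\mathcal C$. This set is countable and depends only on $\mathcal N$.

**Proposition 5.** *Under the hypotheses of the theorem,*

$$FF^*S-F'F'^*S'\quad\text{is elementary.}\tag{7}$$

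*Proof.* Put $\hat S=FF^*S$, and realize the filter by finitely many additional linear variables. For $t>0$, the correlation of the state at time $t$ with the output at time $0$ solves the noiseless retarded equation. The Laplace transform of its output component differs from $\hat S$ by a function holomorphic in the left half-plane.

The autocovariance of $Y$ therefore has an asymptotic expansion in terms $q_\zeta(k)\zeta^k$, and such an expansion is unique. Apart from finitely many $\zeta$ due to the filter and to $\eta$, the term $q_\zeta(k)\zeta^k$ is the sum of the residues of $e^{sk\Delta}\hat S$ at the zeros $\lambda$ of $\chi$ with $e^{\lambda\Delta}=\zeta$. In the absence of resonance there is at most one such zero.

With finitely many exceptions, the poles of $\hat S$ and $\hat S'$ in the left half-plane are thus paired. Paired poles have the same singular Laurent coefficients and differ by a multiple of $2\pi i/\Delta$.

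Let $K$ be a cyclic block of $\mathcal N'$. By Lemmas 2 and 3, all but finitely many zeros of $\chi'_K$ are poles of $\hat S'$. The pairing then shows that $\chi'_K\in\mathcal C$. Since $\Delta\notin\mathcal X(\mathcal N)$, paired poles coincide, again with finitely many exceptions. The even function $\hat S-\hat S'$ therefore has finitely many poles.

Write this function over a common denominator. By Lemma 3, each factor $\chi_K$ or $\chi_K^*$ from a cyclic block of either network can in turn be divided out of the numerator. The remaining denominator is a polynomial. ∎

## IV. Reconstruction of the network

Equation (7) does not say that the spectra are equal, and they need not be (Sec. V B). It does imply, by Lemma 2, that the two networks have the same functions $\chi_K$ for their cyclic blocks. They therefore have the same space $L$ and the same rates at their cyclic nodes. We now extract exact identities from Eq. (7).

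### A. Extremal components

Take the finite-dimensional rational space spanned by the delays of both networks modulo $L$, and extend its scalars to $\mathbb R$. Convex hulls are taken in this space.

Let $\epsilon_e(\kappa)$ indicate that the route $\kappa$ uses an edge $e$ between blocks, and let $\sigma_j(\kappa)$ indicate that it starts at $j$. The $\epsilon_e$ extend to linear functionals. So do the $\sigma_j$ with $j\ne o$, which count outgoing minus incoming edges at $j$, while $\sigma_o$ is affine. The functional

$$f_\kappa=\sigma_{\iota(\kappa)}+\sum_{e\in\kappa}\epsilon_e$$

has a strict maximum over $\mathcal R$ at $\kappa$. Every route is thus a vertex of $\operatorname{conv}\mathcal R$.

Call a pair $(\kappa,\nu)$ *visible* if at least one of its members is in $\mathcal R_c$. This is the condition for $T_{\kappa\nu}$ not to be elementary. Let $\mathcal P$ be the convex hull of the differences $\kappa-\nu$ of visible pairs.

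Each vertex of $\mathcal P$ comes from exactly one visible pair. To see this, expose the vertex by a functional $f$ that is injective on $\mathcal R$. Let $\kappa_\pm$ be the maximizer and minimizer of $f$ on $\mathcal R$, and $\kappa^c_\pm$ those on $\mathcal R_c$. If $(\kappa_+,\kappa_-)$ is visible, it is the only candidate. Otherwise the candidates are $(\kappa_+^c,\kappa_-)$ and $(\kappa_+,\kappa_-^c)$. If they had the same difference, then $\kappa^c_++\kappa^c_-=\kappa_++\kappa_-$. This is impossible, because the number of cyclic blocks visited is an affine function that is positive at $\kappa_\pm^c$ and zero at $\kappa_\pm$.

It follows that $\mathcal P$ is the convex hull of the indices of the nonelementary components of $S$. By Eq. (7), $\mathcal P=\mathcal P'$.

**Lemma 6.** *Let $T$ and $T'$ be the visible terms of the two networks at a vertex of $\mathcal P$. Then $FF^*T=F'F'^*T'$.*

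*Proof.* The difference is elementary by Eq. (7). The two sides therefore have the same product $\Psi\neq1$ of cyclic primes in their denominators. Write them as $rN/\Psi$ and $r'N'/\Psi$. Here $N$ and $N'$ are products of exponentials and of one cofactor or starred cofactor for each prime in $\Psi$. The rational functions $r(s)$ and $r'(s)$ collect the constants, the filters and the one-node blocks. They have no zero or pole at $\pm a_v$ for any cyclic node $v$.

Let $r/r'=P/Q$ in lowest terms. Then $\Psi$ divides $PN-QN'$. Suppose that $P(s_0)=0$, and set $s=s_0$ in the polynomial coefficients while keeping the exponentials as variables. Some specialized $\chi_K$ or $\chi_K^*$ then divides the specialized $N'$. Both have their lags in the lattice generated by the delays of $\mathcal N'$, so the division takes place among Laurent polynomials in the $z'_e$.

By Lemma 1(b), the divisor is prime in that ring and involves every edge of $K$. Each specialized factor of $N'$ is nonzero and omits some edge of $K$. This is a contradiction, so $P$ is constant. By symmetry $Q$ is constant.

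Now $PN-QN'$ is divisible by $\Psi$ and has lower degree in $s$. It is therefore zero. ∎

The proof also shows that $r/r'$ is constant, which disposes of the filters. Observe first that

$$\kappa-\nu\ \text{ is a vertex of }\mathcal P\ \text{ whenever }\ \kappa\in\mathcal R_c,\ \nu\in\mathcal R_o,\ \kappa\ne\nu.\tag{8}$$

Indeed, for large $M$ the functional $f_\kappa-M\sigma_{\iota(\nu)}$ has a strict maximum at $\kappa$ and a strict minimum at $\nu$.

In case (c), apply Lemma 6 at a vertex $\theta_j$ with $j\in K_o\setminus\{o\}$. There $r$ is a constant times $FF^*$, while $r'$ is $F'F'^*$ divided by a polynomial. Hence $F'F'^*/FF^*$ is a polynomial. By symmetry so is its reciprocal. It is thus a positive constant, which we absorb into the unit of $X'_o$.

In all three cases we may now assume that $S-S'$ is elementary and that

$$T=T'\quad\text{at every vertex of }\mathcal P.\tag{9}$$

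### B. Routes and their responses

*1. The block of the recorded node.* Every vertex term has $\chi_{K_o}^*$ in its denominator. At the vertices (8), and only there, it is the sole starred prime. Thus $\chi_{K_o}$ is the same for both networks. If $K_o=\{o\}$, we obtain $\mathcal R_o=\mathcal R_o'=\{0\}$ and $g_o=g_o'$.

Suppose that $K_o$ is cyclic. The vertex terms with denominator exactly $\chi_{K_o}\chi_{K_o}^*$ sit at the points $\theta_j-\theta_k$, with $j\ne k$ in $K_o$. Their orders are $d_j+d_k+2$, where $d_j$ is the graph distance from $j$ to $o$. Choose one of order 3 whose leading coefficient has positive lags. In both networks it has the form $\theta_j-\theta_o$ with $d_j=1$.

The $\theta_k$ with $k\neq o$ are linearly independent. Hence the only decompositions of $\theta_j$ into two points of the above kind are $\theta_k+(\theta_j-\theta_k)$, with $k\ne j,o$. The two summands have orders $d_k+2$ and $d_k+3$, which singles out $\theta_k$. Therefore $\mathcal R_o=\mathcal R'_o$.

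At the vertex $\theta_j$, Eq. (9) says that $n_{oj}n_{oo}^*$ is a constant multiple of $n'_{oj}n'^*_{oo}$. The cofactor $n_{oo}$ is the characteristic function of $K_o\setminus\{o\}$, so it is a product of primes $\chi_J$ over the blocks $J$ of that subgraph. No $\chi_J^*$ divides a cofactor: its coefficient of largest lag is $\prod_{v\in J}(a_v-s)$, whereas the coefficients of a cofactor have only negative roots. Hence $n_{oo}$ divides $n'_{oo}$. Both are monic of the same degree, so $g_o=g_o'$.

*2. Routes that visit a cyclic block.* The vertices (8) are the same for both networks, and their convex hull is $\operatorname{conv}\mathcal R_c-\operatorname{conv}\mathcal R_o$. (If $K_o$ is cyclic, the omitted point $0$ is the midpoint of $\pm\theta_j$.) Support functions add under Minkowski sums, so $\operatorname{conv}\mathcal R_c=\operatorname{conv}\mathcal R_c'$. Every route is a vertex, so $\mathcal R_c=\mathcal R'_c$.

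Rescale the hidden variables of both networks so that $D_{vo}=D'_{vo}=1$ for $v\ne o$. Equation (9) at the vertices $\kappa-0$, together with $g_o=g_o'$, gives

$$G_\kappa=G'_\kappa\qquad(\kappa\in\mathcal R_c).\tag{10}$$

*3. The remaining routes.* Let $\nu\in\mathcal R$, and let $i\ne\iota(\nu)$ be a cyclic node. Take $f=M\sigma_i-f_\nu$ with $M$ large, slightly perturbed so as to be injective on $\mathcal R$. Its minimum is at $\nu$, and its maximum is at a route $\kappa$ starting at $i$. So $f$ exposes the vertex $\kappa-\nu$.

Let $(\kappa',\nu')$ be the visible pair of $\mathcal N'$ at this vertex. By Eq. (9) its term has an unstarred cyclic prime in the denominator, so $\kappa'\in\mathcal R_c$. Moreover $\kappa'$ must maximize $f$ on $\mathcal R_c$. Thus $\kappa'=\kappa$ and $\nu'=\nu$, and by symmetry $\mathcal R=\mathcal R'$. Equations (9) and (10) now give

$$D_{i\,\iota(\nu)}\,G_\nu=D'_{\iota'(\kappa)\,\iota'(\nu)}\,G'_\nu.\tag{11}$$

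In particular $G_\nu=\varrho_\nu G'_\nu$ for a nonzero constant $\varrho_\nu$. It is in this step that a loop reveals parts of the network whose signals never pass through it.

### C. Initial nodes

For a walk $p$ in the route $\kappa$, the series $G_\kappa[\tau_p]$ is a nonzero constant divided by $\prod_{v\in p}(s+a_v)$. The two networks therefore have the same walk delays, and walks of equal delay visit the same rates with the same multiplicities. By (G2) we may identify the nodes of the two networks through their rates. This identification preserves $o$ and the blocks.

We denote a walk by its delay, and we must show that it starts at the same node in both networks. This holds for a geodesic from $j$, because a shortest walk that visits $j$ must start there. It therefore holds for all routes in $\mathcal R_o$.

*1. Cyclic initial nodes.* Suppose that a walk $\gamma$ starts at a cyclic node $j$ in $\mathcal N$ but elsewhere in $\mathcal N'$. Then $j\notin K_o$. In $\mathcal N$, choose an edge $e:i\to j$ of the block of $j$, a simple cycle $C$ through $e$, and geodesics $\alpha$ from $i$ and $\beta$ from $j$.

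Both $\tau_e+\gamma$ and $\tau_e+\beta$ are walks. By linearity,

$$\sigma'_j(\tau_e+\beta)-\sigma'_j(\tau_e+\gamma)=\sigma'_j(\beta)-\sigma'_j(\gamma)=1.$$

So the walk $\tau_e+\beta$ starts at $i$ in $\mathcal N$ and at $j$ in $\mathcal N'$. Since $S-S'$ has finitely many lags, $S$ and $S'$ agree, for large integers $m$, at the two lags

$$\gamma_1=m\tau_C+\beta-\alpha,\qquad \gamma_2=m\tau_C+\tau_e+\beta-\alpha.$$

In $\mathcal N'$, every pair of walks $(p,q)$ with one of these differences starts at $(j,i)$. Both walks lie in routes to which Eq. (10) applies. With $W=\sum_{p,q}w_pw_q^*$ computed in $\mathcal N$, we thus have $S'[\gamma_l]=D'_{ji}W[\gamma_l]$ for $l=1,2$. These series are nonzero by (NC).

In $\mathcal N$, the pairs with difference $\gamma_1$ also start at $(j,i)$, so $D_{ji}=D'_{ji}$. In a pair with difference $\gamma_2$, the two walks start at a common node, and $q$ visits $i$. The pairs of lowest order are those in which $q$ is a geodesic from $i$, and they all carry the factor $D_{ii}$. By (NC), $D_{ii}=D'_{ji}$.

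Hence $D_{ii}=D_{ij}$. In our normalization this means $D_{ii}D_{oj}-D_{ij}D_{oi}=0$, contrary to (G3). By symmetry, a walk that starts at a cyclic node in either network starts at that node in both.

*2. Other initial nodes.* Let $\nu$ start at the noncyclic nodes $j$ in $\mathcal N$ and $j'$ in $\mathcal N'$, and let $\bar\nu$ be the route of a geodesic from $j'$. We now know that $\iota'(\kappa)=i$ in Eq. (11). Applying that equation to $\nu$ and $\bar\nu$ gives

$$\varrho_\nu D_{ij}=D'_{ij'}=\varrho_{\bar\nu}D_{ij'}\qquad\text{for every cyclic node }i.$$

There are at least two cyclic nodes, so (G3) forces $j=j'$. Then $\varrho_\nu=\varrho_{\bar\nu}$, so this constant depends only on the initial node. After one more rescaling of the hidden variables,

$$g_j=g_j'\qquad\text{for all }j.\tag{12}$$

### D. Couplings and delays

Both networks satisfy $(s+a_j)g_j-\delta_{jo}=\sum_{e:\,j\to v}c_ez_eg_v$. Subtracting the two identities gives $\sum_vB_vg_v=0$, where $B_v=A_{vj}-A'_{vj}$ is a sum of exponentials with constant coefficients.

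Suppose that not all $B_v$ vanish. The smallest lag of $g_v$ comes from the walk $p_v$ of least delay from $v$, which is a simple path. At the smallest lag occurring in any $B_vg_v$ we obtain a relation

$$\sum_{v\in I}\frac{b_v}{\prod_{u\in p_v}(s+a_u)}=0,\qquad b_v\ne0,\quad I\neq\emptyset.$$

Choose $v\in I$ with the largest $\tau_{p_v}$. It lies on no other path $p_w$ with $w\in I$. The pole at $-a_v$ therefore occurs in only one term, which is impossible.

Hence $A=A'$. By (G1), each exponential in an entry of $A$ is one edge. This proves part (a).

### E. Noise covariances

Let $o$ lie on a cycle $C$. For $j\ne k$, take walks $p$ from $j$ and $q$ from $k$. Every pair of walks with difference $m\tau_C+\tau_p-\tau_q$ starts at $(j,k)$. Taking $m$ large and using (NC), we find $D_{jk}=D'_{jk}$. Therefore

$$S-S'=g_og_o^*\,\Phi,\qquad \Phi=\sum_j\delta_j\,h_jh_j^*,$$

with $\delta_j=D_{jj}-D'_{jj}$ and $h_j=g_j/g_o$.

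The function $h_j$ is $s+a_o$ times the sum of $w_p$ over the walks from $j$ that meet $o$ only at their end. Like $n_{oo}$, it does not involve the edges leaving $o$. If $\Phi$ were nonzero, $\chi_{K_o}$ would thus remain in the denominator of $S-S'$. So $\Phi=0$.

Call a node a *fork* if it is $o$ or has at least two outgoing edges. If $e:j\to v$ is the only edge leaving $j\ne o$, then $h_jh_j^*=c_e^2h_vh_v^*/(a_j^2-s^2)$. Following such edges to the first fork gives

$$\Phi=\sum_{b\ \text{fork}}R_b(s)\,h_bh_b^*$$

with rational $R_b$. Suppose that $\delta_j\ne0$ for some node leading to $b$, and take such a node farthest from $b$. Either it is $b$ itself and $R_b=\delta_b$, or it alone contributes the pole $s=a_j$. In both cases $R_b\ne0$.

Since $h_o=1$ and $\Phi=0$, some fork $b\ne o$ then has $R_b\ne0$. Among these, choose $b$ with $R_b$ of lowest order. Let $q$ be a geodesic from $b$. Let $p$ consist of a different outgoing edge $e$ of $b$, followed by a geodesic.

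In any pair of walks with difference $\gamma=\tau_p-\tau_q\ne0$, the first walk must use $e$. It is therefore at least as long as $p$, and strictly longer unless it starts at $b$. By (NC), the series $(h_bh_b^*)[\gamma]$ has strictly lower order than the corresponding series of any other fork, and that of $o$ vanishes. Hence $\Phi[\gamma]\ne0$, a contradiction.

All $\delta_j$ vanish, which proves parts (b) and (c). ∎

## V. Role of the assumptions

### A. Networks without a cycle

Let the graph be acyclic, as in the minimal model of Refs. [4,5], and let $\Delta$ exceed the delay of every walk. Then $S$ is elementary with simple poles, and for $k\ge1$

$$\langle X_o(k\Delta)X_o(0)\rangle=\sum_v\Gamma_ve^{-a_vk\Delta},\qquad \Gamma_v=\operatorname*{Res}_{s=-a_v}S.$$

The $\Gamma_v$ are linear in $D$, and $D_{jj}$ enters $\Gamma_v$ only if $j=v$ or $j$ is upstream of $v$. The matrix $\partial\Gamma_v/\partial D_{jj}$ is thus triangular. Its diagonal entries $g_v(a_v)\operatorname{Res}_{-a_v}g_v$ are nonzero polynomials in the couplings, so it is invertible for almost every network.

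For such a network, *every* small change of the delays and couplings can be compensated by a small change of the $D_{jj}$ that leaves all $\Gamma_v$ fixed. If the record contains white measurement noise of unknown positive variance, that variance absorbs the change at $k=0$. The law of the record is then unchanged, and no delay is identifiable.

### B. A recorded node that is not on a cycle

In this case $g_o=1/(s+a_o)$. Lowering $D_{oo}$ by a small $\varepsilon$ removes $\varepsilon/(a_o^2-s^2)$ from $S$. Adding an independent sampled Ornstein–Uhlenbeck process to $\eta$ restores the law of the record. With unknown ARMA noise, the condition in part (b) is therefore necessary.

### C. Independent noises

If $D$ is diagonal, a hidden variable $X_v(t)$ may be replaced by $X_v(t-\theta)$ for small $\theta$. This lengthens its incoming delays and shortens its outgoing ones without affecting $X_o$. It is the stochastic form of the time-shift symmetry of Ref. [15]. Individual delays are then invisible even in a continuous record. The noise correlations emphasized in Ref. [4] are what break this symmetry.

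## VI. Summary

Does a slow, noisy record of one node contain the delays of the network behind it? For generic linear networks with correlated noises, the answer depends on feedback. One cycle suffices to fix the upstream graph and all its delays, rates and couplings, for all but countably many sampling intervals and among generic nonresonant models. If the recorded node lies on a cycle, all the continuous-time transfer entropies are fixed as well. Without a cycle, sufficiently slow sampling and white measurement noise destroy this information for almost every network.

The theorem concerns exact autocovariances. It uses exponentially small terms and gives no bound on the required record length, so it is consistent with the loss of detectability found in Ref. [5]. We also do not know whether every exceptional interval must be excluded, and we have not treated instantaneous couplings or delayed self-couplings. Finite-sample bounds for networks of bounded size would be the natural next step.

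## Appendix A: Proof of Lemma 1

(a) Any finite subset of $\mathcal E$ lies in a Laurent polynomial ring over $\mathbb C[s]$ generated by $y_e=z_e^{1/m}$, for some integer $m$, and by further independent exponentials. This ring has unique factorization. It therefore suffices to show that $\chi_K$ is irreducible as a polynomial in $s$ and the $y_e$.

Suppose that $\chi_K=PQ$ is a proper factorization. We may take $P$ and $Q$ monic in $s$ and of positive degree. At $y=0$ their product is $\prod_{v\in K}(s+a_v)$, so by (G2) they split $K$ into two nonempty parts. Some simple cycle $C$ meets both parts. Setting $y_e=0$ outside $C$ reduces $\chi_K$ to

$$\prod_{v\in K\setminus C}(s+a_v)\Big[\prod_{v\in C}(s+a_v)-\prod_{e\in C}c_ey_e^m\Big].$$

As a polynomial in one $y_e$, the bracket is irreducible by Eisenstein's criterion at $s+a_v$. It divides one of the two specialized factors. All nodes of $C$ then lie in the same part, a contradiction.

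(b) This is a form of Frobenius's theorem on generic determinants. By Eq. (5), the specialized polynomial has a nonzero constant term and contains the monomial $z^C=\prod_{e\in C}z_e$ of each simple cycle $C$. It thus has degree exactly one in each edge variable of $K$.

A proper factorization $PQ$ would split the edges into two nonempty sets. The restriction to a simple cycle is an irreducible binomial, so each simple cycle lies in one set. By connectedness, two cycles $C_1,C_2$ from different sets share a node. The monomial $z^{C_1}z^{C_2}$ then occurs in $PQ$, which contradicts Eq. (5). ∎

## Appendix B: Proofs of Lemmas 3 and 4

In this Appendix $\chi$ stands for $\chi_K$, with $K$ cyclic.

*1. A chain of roots.* This is the classical construction of Ref. [13]. Let $C$ be the simple cycle that minimizes $\mu=|C|/\tau_C$; it is unique by (G1). Put $s=2\pi ik/\tau_C-\mu\ln k+w$. The term $U$ of Eq. (5), divided by $s^{|K|}$, has size $k^{\mu\tau_U-|U|}$. The exponent is negative unless $U$ is empty or equal to $C$. Hence $\chi/s^{|K|}\to1-b_0e^{-\tau_Cw}$ locally uniformly in $w$, with $b_0\ne0$. By Hurwitz's theorem, $\chi$ has zeros

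$$\lambda_k=2\pi ik/\tau_C-\mu\ln k+w_0+o(1),\qquad k\to\infty.\tag{B1}$$

*2. Proof of Lemma 3.* Equation (B1) gives infinitely many zeros. Suppose that $M$ is not divisible by $\chi$ but shares with it a sequence of zeros $\lambda\to\infty$. Their real parts are negative, so along a subsequence $-\operatorname{Re}\lambda/\ln|\lambda|\to\bar\mu\in[0,\infty]$.

If $\bar\mu=0$, the monomial $s^{|K|}$ dominates $\chi$. If $\bar\mu=\infty$, the term of largest lag dominates. Both are impossible at a zero, so $0<\bar\mu<\infty$ and

$$|\lambda^je^{-\gamma\lambda}|=|\lambda|^{j+\bar\mu\gamma+o(1)}.$$

Two monomials of $\chi$ must have the same exponent $j+\bar\mu\gamma$. Hence $1/\bar\mu$ is a rational combination of the delays of $K$. Choose an edge $e$ with a nonzero coefficient in this combination.

In the Laurent ring of Appendix A, $\chi$ and $M$ are coprime. Eliminating $y_e$ gives a nonzero element $R$ of the ideal they generate that does not involve $y_e$. The monomials of $R$ have distinct exponents $j+\bar\mu\gamma$, because $1/\bar\mu$ is not in the rational span of the lags of the remaining generators. One monomial therefore dominates, and $R(\lambda)\ne0$ far along the subsequence. But $R$ vanishes at every common zero of $\chi$ and $M$, a contradiction. ∎

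In particular, $\partial_s\chi$ has lower degree than $\chi$ apart from terms of positive lag, and its term of lag zero shows that it is not a multiple of $\chi$. All but finitely many zeros of $\chi$ are thus simple.

*3. Proof of Lemma 4.* Write $\chi=p_0+\sum_{l=1}^mp_le^{-\gamma_ls}$, with $0<\gamma_1<\dots<\gamma_m$, with $p_0$ monic, and with all $p_l$ real and nonzero. Sort the functions in question into countably many classes. A class is specified by $m$, the degrees of the $p_l$, and an integer radius outside which all zeros have real part in $Z$. Through the coefficients and the lags, each class is a subset of a Euclidean space. It suffices to show that its points are isolated.

Suppose that $\chi_n\to\chi$ within a class, at distances $\varepsilon_n>0$. Along a subsequence the directions converge to a unit vector $(\dot p,\dot\gamma)$, and

$$\frac{\chi_n-\chi}{\varepsilon_n}\to\psi=\dot p_0+\sum_l(\dot p_l-\dot\gamma_l\,s\,p_l)e^{-\gamma_ls}$$

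locally uniformly. Since $\deg\dot p_l\le\deg p_l$, we have $\psi\ne0$. Moreover $\chi$ does not divide $\psi$. Comparing extreme lags shows that a quotient would be a polynomial in $s$, and $\deg\dot p_0<\deg p_0$ would force it to vanish.

Near a large simple zero $\lambda$ of $\chi$, the function $\chi_n$ has a zero $\lambda-\varepsilon_nu(\lambda)+o(\varepsilon_n)$, where $u=\psi/\partial_s\chi$. Its real part lies in $Z$, so it is eventually equal to $\operatorname{Re}\lambda$. Together with Lemma 3, this gives, for all large $k$ in Eq. (B1),

$$\operatorname{Re}u(\lambda_k)=0,\qquad u(\lambda_k)\ne0.\tag{B2}$$

Choose $e\in C$ and write $\chi=P_0+z_eP_1$, with $P_0$ and $P_1$ free of $z_e$. Along the chain, the monomials $s^je^{-\gamma s}$ that do not involve $z_e$ grow as distinct powers $k^{j+\mu\gamma}$. In particular $P_1(\lambda_k)\ne0$ for large $k$, and we may substitute $z_e=-P_0/P_1$. This turns $u$ into a real rational function of $s$ and the other edge variables. Every nonzero function of that kind behaves as

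$$(b+o(1))\,\lambda_k^je^{-\gamma\lambda_k},\tag{B3}$$

where $b\ne0$ is real, $j\in\mathbb Z$, and $\gamma$ is an integer combination of the delays other than $\tau_e$.

If $\gamma\ne0$, then $\gamma/\tau_C$ is irrational and the phases in Eq. (B3) are dense on the circle. The real part is then at least half the modulus for infinitely many $k$. If $\gamma=0$ and $j$ is even, the expression is asymptotically real. Equation (B2) therefore forces $u\sim b\lambda_k^j$ with $j$ odd.

By Eq. (B1), $|\operatorname{Re}(b\lambda_k^j)|$ has exact order $k^{j-1}\ln k$. By Eq. (B2), the same is true of $|\operatorname{Re}\tilde u(\lambda_k)|$, where $\tilde u=u-bs^j$. Hence $\tilde u$ is nonzero and has the form (B3), with growth exponent $x$ satisfying $j-1<x<j$.

Since $x$ is not an integer, the lag in this form is nonzero. It follows that $|\operatorname{Re}\tilde u(\lambda_k)|$ has order $k^x\gg k^{j-1}\ln k$ for infinitely many $k$. This contradiction proves the lemma. ∎
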